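\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Ordering Level Sets:\\ Minimax Estimation with Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lov\'asz extension of a symmetric submodular function is a penalty on level sets that generalizes the total variation. We determine the minimax risk of estimation over the balls of every such penalty on $p$ variables, up to factors polylogarithmic in $p$, by a formula involving only partitions of the variables. We also show that all these problems reduce to dimension one: there is a random ordering of the variables, depending only on the submodular function, along which ordinary Haar thresholding attains this risk for all radii and noise levels. The proof rests on a new bound, linear in the number of sets, on the size of the partition generated by sets of small value. Finally, we identify the statistical cost of efficient computation. Up to polylogarithmic factors, the convex estimator is always within a factor $\sqrt p$ of the minimax risk, and no estimator that evaluates the function on at most $e^{\sqrt p/8}$ sets can guarantee a smaller factor.
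\end{abstract}

\section{Introduction}

Many signals are simple because their level sets are simple: a time series has few jumps, an image has short contours, a clustering has few outliers. Bach~\cite{bach11}, building on his treatment of supports~\cite{bach10}, proposed to express such knowledge through a symmetric submodular function $F$, and to regularize by its Lov\'asz extension $f$, which integrates $F$ over all level sets. The framework contains total variations on graphs and hypergraphs, their robust versions, functions of order statistics, and penalties derived from mutual information or matrix ranks. It raises two statistical questions. How accurately can a vector be estimated when $f$ is known to be small? And does regularizing by $f$ achieve that accuracy?

Explicit answers are known for particular graphs, notably chains~\cite{mammen,dj98} and grids~\cite{hutter,sadhanala}, where they are closely related to the decay of Haar coefficients~\cite{cohen}; see~\cite{chatterjeeghoshal,zhang} for recent pointwise analyses. On a general graph, one may use wavelets on a spanning tree~\cite{sharpnack}, or denoise along a depth-first ordering~\cite{padilla}. The latter guarantees the rate of the chain, which can be far from the optimal one. At the other extreme of generality, the minimax risk over any convex set solves an equation involving its local metric entropy~\cite{neykov}. That result leaves the entropy to be computed, and its estimator searches over packings of the set. We are not aware of explicit rates for general symmetric submodular functions, for which there is no underlying graph to work with.

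Our contributions are as follows:
\begin{itemize}
\item[$-$] In Section~\ref{sec:properties}, we show that every symmetric submodular function admits a random ordering of the variables in which each set of small value is a signed sum of few dyadic intervals, at every scale (Theorem~\ref{theo:order}).

\item[$-$] In Section~\ref{sec:theory}, we deduce the minimax risk for every such function, up to polylogarithmic factors, and show that Haar thresholding along this ordering attains it (Theorem~\ref{theo:minimax}). The result extends to regression with a Gaussian design. Examples are worked out in Section~\ref{sec:examples}.

\item[$-$] We give a risk bound for the proximal estimator of~\cite{bach11} that holds for all $F$ (Theorem~\ref{theo:prox}). Up to logarithms, it exceeds the minimax risk by a factor at most $\sqrt p$.

\item[$-$] We prove, without any complexity assumption, that this factor cannot be improved by an estimator that accesses $F$ through polynomially many evaluations (Theorem~\ref{theo:gap}).
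\end{itemize}

\paragraph{Notation.}
We write $V=\{1,\dots,p\}$ with $p\geqslant2$, $1_A$ for the indicator vector of $A\subset V$, and $s(A)=s^\top1_A$. Inclusions need not be strict. We set $\ell=1+\lceil\log_{4/3}p\rceil$, so that $\ell\geqslant1+\lceil\log_2p\rceil$ and $\ell\geqslant3\log p$. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants. A set \emph{separates} two points if it contains exactly one of them. A family separates two points if one of its members does, and it separates $W\subset V$ if it separates all pairs in $W$. The \emph{atoms} of a family are the classes of points that it does not separate.

\section{Review of Submodular Analysis}
\label{sec:review}

We collect here the standard facts that we need; see~\cite{fujishige} for proofs.

\textbf{Symmetric functions.}
Throughout, $F:2^V\to\rb$ satisfies $F(A)+F(B)\geqslant F(A\cup B)+F(A\cap B)$, $F(V\backslash A)=F(A)$ and $F(\varnothing)=0$. Such a function is non-negative, subadditive, and \emph{posimodular}:
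\begin{equation}
\label{eq:posi}
F(A)+F(B)\geqslant F(A\backslash B)+F(B\backslash A).
\end{equation}
As in~\cite{bach11}, we assume that $F(A)>0$ for all non-trivial $A$, i.e., for $A\neq\varnothing,V$. We call $F(A)$ the \emph{value} of $A$, and write $\Sigma(\cS)=\sum_{S\in\cS}F(S)$ for a family $\cS$.

\textbf{Lov\'asz extension.}
The function $f(w)=\int_\rb F(\{w\geqslant\alpha\})d\alpha$ is a seminorm on $\rb^p$ that vanishes on constant vectors, and $f(1_A)=F(A)$.

\textbf{Greedy vectors.}
An ordering of $V$ defines a vector $s$ by $s_x=F(P_x\cup\{x\})-F(P_x)$, where $P_x$ is the set of predecessors of $x$. It satisfies $s(V)=0$ and $|s(A)|\leqslant F(A)$ for all $A$, and $s(A)=F(A)$ if $A$ is an initial segment. By symmetry, the reversed ordering gives $-s$.

\section{Properties of Sets of Small Value}
\label{sec:properties}

All proofs are in the appendix. For a partition $\cP$ of $V$, define
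$$
F(\cP)=\max\{F(A),\ A\mbox{ a union of parts of }\cP\}.
$$
This is the largest value of $f$ on vectors in $[0,1]^p$ that are constant on each part. It is thus the price of letting the parts vary independently. It can be bounded using any family that generates the partition:

\begin{proposition}[Boolean combinations]
\label{prop:boolean}
If $\cP$ is the partition into atoms of a family $\cS$, then $F(\cP)\leqslant2\Sigma(\cS)$.
\end{proposition}

This is a form of Razborov's bound on submodular complexity measures~\cite{razborov}. We include a short proof, which does not use the strict positivity of $F$.

For $\beta\geqslant0$ and $1\leqslant m\leqslant p$, let
$$
N(\beta,m)=\max_{\cP,\ F(\cP)\leqslant\beta}\ \sum_{A\in\cP}\min\Big\{1,\frac{|A|}m\Big\}.
$$
This counts the groups of $m$ variables that can vary independently at price $\beta$. It is non-decreasing in $\beta$ and lies in $[1,p]$.

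A family of $j$ sets may have $2^j$ atoms, and the usual bounds for set systems of small dimension are polynomial in $j$. Our main combinatorial tool is a bound that is \emph{linear} in $j$:

\begin{proposition}[Linear growth]
\label{prop:growth}
Let $\cP$ be the partition into atoms of a non-empty family $\cS$ of non-trivial sets. For all $1\leqslant m\leqslant p$,
$$
\sum_{A\in\cP}\min\Big\{1,\frac{|A|}m\Big\}\leqslant2\ell\sum_{S\in\cS}N\big(162\,\ell^7F(S),m\big).
$$
\end{proposition}

\textbf{Orderings.}
Given an ordering of $V$ and a power of two $m\leqslant p$, the \emph{dyadic intervals} of length $m$ are the sets of variables in positions $(i-1)m+1,\dots,im$, for $1\leqslant i\leqslant p/m$.

\begin{theorem}[Reduction to dimension one]
\label{theo:order}
There is a random ordering of $V$, whose distribution depends only on $F$, with the following property. For every $S\subset V$, the vector $1_S$ can be written as a sum of terms $\pm1_I$ over distinct dyadic intervals $I$, in such a way that the number $n_m(S)$ of intervals of length $m$ satisfies, for every $m$,
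$$
\E\,n_m(S)\leqslant2\ell^4N\big(162\,\ell^7F(S),m\big).
$$
\end{theorem}

For the cut function of a square grid, $N(\beta,m)$ is at most of order $1+\beta/\sqrt m$. The theorem then reflects a familiar property of quadtrees: a contour of length $\beta$ meets about $\beta/\sqrt m$ squares of area $m$. It provides a substitute for the quadtree for every $F$.

\textbf{Haar coefficients.}
The \emph{Haar basis} of an ordering consists of the vectors $(1_{I'}-1_{I''})/\sqrt{|I|}$, where $I$ is a dyadic interval with halves $I'$ and $I''$, and of the vectors $1_I/\sqrt{|I|}$, where $I$ is a maximal dyadic interval. It is orthonormal. We denote by $\theta(w)$ the coefficients of $w$ in this basis. For $q\in\{1,2\}$ and $\tau>0$, let
\begin{equation}
\label{eq:dim}
\rho_q(w)=\sum_{j=1}^p\min\{1,|\theta_j(w)|\}^q,
\qquad
d_q(\tau)=\max_{\cP}\sum_{A\in\cP}\min\Big\{1,\frac{\tau\sqrt{|A|}}{F(\cP)}\Big\}^q,
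\end{equation}
where the maximum is over all partitions and $\tau/0=+\infty$. The first quantity measures the sparsity of $\theta(w)$, and the second is an effective dimension. We have $1\leqslant d_2\leqslant d_1\leqslant\sqrt{p\,d_2}$, and $d_1(c\tau)\leqslant c\,d_1(\tau)$ for $c\geqslant1$.

\begin{proposition}[Sparsity in the Haar basis]
\label{prop:haar}
For the ordering of Theorem~\ref{theo:order}, $q\in\{1,2\}$, and any $w$ with $f(w)\leqslant\tau$, we have $\E\,\rho_q(w)\leqslant C\ell^{25}d_q(\tau)$.
\end{proposition}

\section{Examples of Effective Dimensions}
\label{sec:examples}

\textbf{Cuts in graphs and hypergraphs.}
Here $F(\cP)$ is at most the total weight of the (hyper)edges that meet two parts. It is at least half of that weight, as seen by taking a random union of parts. Thus $d_q$ measures how finely the structure can be broken by deleting a given weight. For the chain, a partition with $k$ parts has $F(\cP)\geqslant(k-1)/2$, and $k$ intervals have $F(\cP)=k-1$. This gives $d_1(\tau)\asymp d_2(\tau)\asymp\min\{p,1+p^{1/3}\tau^{2/3}\}$, the classical rate~\cite{mammen,dj98}.

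\textbf{Functions of the cardinality.}
Let $F(A)=h(|A|)$, with $h$ concave and symmetric. Then
$$
d_q(\tau)\asymp1+\max_{1\leqslant k\leqslant p/2}k\min\{1,\tau/h(k)\}^q.
$$
For the lower bound, take $k$ singletons and one large part. For the upper bound, note that a part of size $s$ contributes at most as much as $s$ singletons. If the largest part has size $p-k\geqslant p/2$, then $F(\cP)\geqslant h(k)$. Otherwise, $F(\cP)\geqslant h(k)$ for some $k\in[p/4,p/2]$. This covers the clustering penalty $h(k)=k(p-k)$ and the range penalty $h(k)=1$, $0<k<p$, of~\cite{bach11}. For the range penalty and $\tau=p^{-1/2}$, the ratio $d_1/d_2$ is of order $\sqrt p$.

\textbf{Symmetrized functions.}
Any submodular $G$ with $G(\varnothing)=0$ gives the symmetric function $G(A)+G(V\backslash A)-G(V)$. When $G$ is the joint entropy of $p$ random variables, $F(\cP)$ is the largest mutual information between two complementary groups of parts. The hard instances in Theorem~\ref{theo:gap} are also symmetrized functions, with $G$ a sum of truncated counting functions.

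\section{Estimation Algorithms}
\label{sec:algorithms}

We observe $z=w^\ast+\sigma\varepsilon$, where $\varepsilon$ is a standard Gaussian vector and $f(w^\ast)\leqslant t$, with $t,\sigma>0$. The benchmark is the minimax risk
$$
\mathcal{R}_F(t,\sigma)=\inf_{\hat w}\ \sup_{f(w^\ast)\leqslant t}\E\|\hat w-w^\ast\|_2^2,
$$
where the infimum is over all estimators, with no computational restriction.

\textbf{Haar thresholding.}
Draw the ordering of Theorem~\ref{theo:order} independently of $z$, soft-threshold $\theta(z)$ at level $\sigma\sqrt{2\log p}$, and invert the transform. We call the result $\hat w_{\rm H}$. It does not use $t$, and takes time $O(p)$ once the ordering is given. The distribution of the ordering is obtained once for each $F$, from a linear program of exponential size.

\textbf{Convex estimators.}
The proximal estimator of~\cite{bach11} and its constrained form are
$$
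\hat w_\lambda=\arg\min_{w\in\rb^p}\ \tfrac12\|w-z\|_2^2+\lambda f(w),
\qquad
\tilde w_t=\arg\min_{f(w)\leqslant t}\|w-z\|_2^2.
$$
The first is computed by at most $p$ submodular function minimizations~\cite{bach11}, and the second, to any accuracy, by bisection over $\lambda$. Both need only polynomially many evaluations of $F$.

\section{Statistical Properties}
\label{sec:theory}

Our main statistical result identifies the minimax risk for every $F$.

\begin{theorem}[Minimax risk]
\label{theo:minimax}
For every $F$ and all $t,\sigma>0$,
$$
\frac{\sigma^2}{16}\,d_2(t/\sigma)\ \leqslant\ \mathcal{R}_F(t,\sigma)\ \leqslant\ \sup_{f(w^\ast)\leqslant t}\E\|\hat w_{\rm H}-w^\ast\|_2^2\ \leqslant\ C\ell^{26}\sigma^2d_2(t/\sigma).
$$
\end{theorem}

Three comments are in order:
\begin{itemize}
\item[--] The lower bound uses only vectors that are constant on the parts of one known partition. Up to logarithms, the whole ball $\{f\leqslant t\}$ is thus no harder than its hardest subproblem with known constant sets.

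\item[--] A single distribution over orderings serves for all $t$ and $\sigma$. Once the variables are ordered, $F$ is not used again.

\item[--] We have not optimized the exponent $26$. The theorem determines the dependence on $p$ up to logarithms, and is not meant as a numerical bound.
\end{itemize}

\textbf{Non-orthogonal designs.}
Since the ordering turns a prior on level sets into ordinary sparsity, the theory of the Lasso applies, including when there are fewer observations than variables.

\begin{corollary}[Regression]
\label{cor:regression}
Let $y=Xw^\ast+\sigma\varepsilon\in\rb^n$, where $X\in\rb^{n\times p}$ and $\varepsilon$ have independent standard Gaussian entries, and let $d=d_2(t\sqrt n/\sigma)$. The minimax risk over $\{f\leqslant t\}$ is at least $\sigma^2d/(16n)$. If $n\geqslant C\ell^{26}d$ and $f(w^\ast)\leqslant t$, the Lasso in the Haar basis of Theorem~\ref{theo:order} satisfies $\|\hat w-w^\ast\|_2^2\leqslant C\ell^{26}\sigma^2d/n$ with probability at least $0.9$.
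\end{corollary}

\textbf{Convex estimators.}
The same ordering can be used to analyze estimators that never compute it.

\begin{theorem}[Risk of convex estimators]
\label{theo:prox}
There is a universal constant $C_0$ such that, for every $F$, all $w^\ast$ with $f(w^\ast)\leqslant t$, and $\lambda=C_0\ell^{26}\sigma^2d_1(t/\sigma)/t$, both $\hat w=\hat w_\lambda$ and $\hat w=\tilde w_t$ satisfy
$$
\E\|\hat w-w^\ast\|_2^2\ \leqslant\ C\ell^{26}\sigma^2d_1(t/\sigma)\ \leqslant\ 16C\ell^{26}\sqrt p\ \mathcal{R}_F(t,\sigma).
$$
\end{theorem}

Convex regularization is therefore nearly minimax whenever $d_1$ and $d_2$ are comparable, as they are for the chain. Least squares is known to be suboptimal on some convex sets~\cite{chatterjee}; see~\cite{prasadan} for general comparisons with the minimax risk. In our setting the factor $\sqrt p$ does occur, and no other generic algorithm removes it.

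\begin{theorem}[Cost of efficient computation]
\label{theo:gap}
Let $p$ be large enough, $\sigma=1$ and $t=p^{-1/4}$. Consider any randomized estimator that is given $z$ and accesses $F$ by evaluating it on at most $e^{\sqrt p/8}$ adaptively chosen sets. There exist a function $F$, and a vector $w^\ast$ with two constant sets and $f(w^\ast)\leqslant t$, such that
$$
\mathcal{R}_F(t,1)\leqslant10
\qquad\mbox{and}\qquad
\E\|\hat w-w^\ast\|_2^2\geqslant\frac{\sqrt p}{32(\log_2p)^2}.
$$
\end{theorem}

The theorem places no restriction on the form of the estimator, so it also covers the concave penalties suggested in~\cite{bach11}, whenever they are handled through polynomially many evaluations of $F$. It implies that the ordering of Theorem~\ref{theo:order} cannot in general be sampled with few evaluations. The proof hides a random set inside a submodular function, as in the oracle lower bounds of~\cite{goemans,svitkina}. Two further requirements arise here: the set must stay hidden although $z$ is correlated with it, and estimation must become easy once it is known.

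\section{Conclusion}

We have determined, up to polylogarithmic factors, the minimax risk associated with every symmetric submodular penalty. It is attained by ordering the variables and applying a one-dimensional method. If the function is available only through polynomially many evaluations, the best guarantee is larger by a factor $\sqrt p$ in the worst case, and convex regularization achieves it. Several questions remain open: the true logarithmic factors, the existence of a deterministic ordering with the same properties, and the efficient construction of the ordering when $F$ is given explicitly, for instance as a hypergraph.

\appendix

\section{Proof of Proposition~\ref{prop:boolean}}

\begin{proof}
The restriction of $F$ to unions of atoms is symmetric and submodular, so we may assume that atoms are single points.

Take an ordering with greedy vector $s$, and a set $S$. Move $S$ to the front, preserving the order inside $S$ and inside $V\backslash S$, and let $s'$ be the new greedy vector. Points of $S$ lose predecessors and the others gain some. Hence $s'\geqslant s$ on $S$ and $s'\leqslant s$ elsewhere. Both vectors sum to zero, so
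$$
\|s'-s\|_1=2\big(F(S)-s(S)\big)\leqslant4F(S).
$$
Apply this operation for each $S\in\cS$ in turn. The final relative position of two points is decided by the last set that separates them, so the final ordering does not depend on the initial one. Any two greedy vectors are therefore at $\ell_1$-distance at most $8\Sigma(\cS)$. Comparing $s$ with $-s$ gives $\|s\|_1\leqslant4\Sigma(\cS)$. For an ordering that starts with $A$, we get $F(A)=s(A)\leqslant\frac12\|s\|_1\leqslant2\Sigma(\cS)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:growth}}

In a graph, the value of a cut can be shared among disjoint regions by counting the cut edges inside each region. We first give a replacement for this operation. For disjoint sets $P$ and $U$, define
$$
K_{P,U}(S)=\tfrac12\big[F(P\cup(U\cap S))+F(P\cup(U\backslash S))-F(P)-F(P\cup U)\big].
$$
This depends only on $S\cap U$. It is a symmetric submodular function on $U$ that vanishes at $\varnothing$, and $K_{\varnothing,V}=F$.

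\begin{lemma}[Localization]
\label{lemma:local}
(a) For $A\subset U$, we have $F(A)\leqslant F(U)+K_{P,U}(A)$.

(b) If $U$ is the disjoint union of $U_1$ and $U_2$, then $K_{P,U_1}+K_{P\cup U_1,U_2}\leqslant K_{P,U}$.
\end{lemma}

\begin{proof}
Submodularity for $U$ and $P\cup A$, and Eq.~(\ref{eq:posi}) for $U$ and $P\cup(U\backslash A)$, give
\begin{align*}
F(A)&\leqslant F(U)+F(P\cup A)-F(P\cup U),\\
F(A)&\leqslant F(U)+F(P\cup(U\backslash A))-F(P).
\end{align*}
Their average is (a). Submodularity for $P\cup(U\cap S)$ and $P\cup U_1$ gives
$$
F(P\cup(U_1\cap S))+F(P\cup U_1\cup(U_2\cap S))\leqslant F(P\cup(U\cap S))+F(P\cup U_1).
$$
Adding the same inequality for $V\backslash S$ gives (b).
\end{proof}

The next lemma replaces a family of sets of small value by a decomposition into cells, each with a short list of sets of its own.

\begin{lemma}[Cells]
\label{lemma:cells}
Let $\gamma>0$, and let $\cS,\cL$ be families with $F(S)\leqslant\gamma$ for all $S\in\cS$. There is a partition of $V$ into at most $1+2\ell\,\Sigma(\cS)/\gamma$ cells, of which at most $\ell\,\Sigma(\cL)/\gamma$ are called heavy, and for each cell $Q$ a family $\cA_Q$ of at most $\ell$ sets of value at most $3\ell\gamma$, with the following property.

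If $x\in Q$ and $y\in Q'$ are separated by $\cS\cup\cL$, then they are separated by $\cA_Q\cup\cA_{Q'}$, except possibly when $Q=Q'$ is heavy and they are separated by $\cL$.
\end{lemma}

\begin{proof}
We build a rooted tree whose nodes are non-empty sets $U$, each with a disjoint set $P_U$. We write $K_U=K_{P_U,U}$. The root is $V$, with $P_V=\varnothing$. The children $U_1,\dots,U_r$ of $U$ will be disjoint subsets of $U$, with $P_{U_i}=P_U\cup U_1\cup\dots\cup U_{i-1}$. By Lemma~\ref{lemma:local}(b) and non-negativity, for every set $S$ and depth $j$,
\begin{equation}
\label{eq:share}
\sum_{U\ {\rm of\ depth}\ j}K_U(S)\leqslant F(S).
\end{equation}

\emph{Construction.} Let $b(U)=\sum_{S\in\cS}K_U(S)$. If $b(U)\leqslant\gamma$, then $U$ is a leaf. Otherwise, for $S\in\cS$, let $T_S$ be the smaller of $U\cap S$ and $U\backslash S$, so that $K_U(T_S)=K_U(S)\leqslant\gamma$. Divide $\cS$ into groups, closing a group as soon as its total $K_U$-value reaches $\gamma$. There are at most $1+b(U)/\gamma\leqslant2b(U)/\gamma$ groups. By subadditivity, any union of sets $T_S$ from one group has $K_U$-value at most $2\gamma$. There are two cases.
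\begin{itemize}
\item[--] For some group, the union of the sets $T_S$ has more than $\frac34|U|$ points. Since $|T_S|\leqslant\frac12|U|$, some partial union $T$ has $\frac14|U|<|T|\leqslant\frac34|U|$. The children of $U$ are $T$ and $U\backslash T$.

\item[--] All these unions have at most $\frac34|U|$ points. We make them disjoint by the standard uncrossing procedure (see, e.g.,~\cite{tardos}). If two of them, $T$ and $T'$, intersect, posimodularity allows us to replace $T$ by $T\backslash T'$, or $T'$ by $T'\backslash T$, without increasing its $K_U$-value. This preserves the overall union and terminates. The resulting non-empty sets are the children of $U$.
\end{itemize}
In both cases, $U$ has at most $2b(U)/\gamma$ children, each of size at most $\frac34|U|$ and of $K_U$-value at most $2\gamma$. Moreover, $\cS$ separates no two points of $U$ that lie outside all children.

The depth is thus at most $\ell-1$. By Eq.~(\ref{eq:share}), there are at most $1+2\ell\,\Sigma(\cS)/\gamma$ nodes. By Lemma~\ref{lemma:local}(a) and induction, every node has $F(U)\leqslant2(\ell-1)\gamma$.

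\emph{Cells.} The cell $Q$ of a node $U$ is $U$ minus its children; empty cells are discarded. It is heavy if $\sum_{S\in\cL}K_U(S)>\gamma$. By Eq.~(\ref{eq:share}), at most $\ell\,\Sigma(\cL)/\gamma$ cells are heavy.

Consider the family that contains $\cS$ if $U$ is a leaf, contains $\cL$ if $Q$ is not heavy, and contains nothing else. Its total $K_U$-value is at most $2\gamma$. By Proposition~\ref{prop:boolean} applied to $K_U$, every union $A$ of its atoms in $U$ has $K_U(A)\leqslant4\gamma$. Hence $F(A)\leqslant(2\ell+2)\gamma\leqslant3\ell\gamma$. Numbering the atoms in binary gives at most $\lceil\log_2p\rceil$ such unions that distinguish all of them. Let $\cA_Q$ consist of these unions and of $U$ itself.

Points in the cells of two different nodes are separated by one of these nodes. Two points of the same cell can be separated by $\cS$ only if the node is a leaf, and then $\cA_Q$ separates them. If they are separated by $\cL$ and the cell is not heavy, $\cA_Q$ again separates them.
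\end{proof}

We can now prove Proposition~\ref{prop:growth}, by treating the sets in increasing order of value.

\medskip

\begin{proof}
We regard the atoms of $\cS$ as the points of a new ground set. It has at most $p$ points, so Lemma~\ref{lemma:cells} applies with the same $\ell$. For a set $W$ of atoms, let $\mu(W)=\sum_{A\in W}\min\{1,|A|/m\}$. If a family $\cA$ of unions of atoms separates $W$, the members of $W$ lie in distinct atoms of $\cA$. Proposition~\ref{prop:boolean} then gives
\begin{equation}
\label{eq:mu}
\mu(W)\leqslant N(2\Sigma(\cA),m).
\end{equation}

\emph{Labels.} Round each $F(S)$ up to an integer power $\gamma$ of $3\ell$. Group the sets according to $\lfloor\log_2N(54\ell^6\gamma,m)\rfloor$, which takes at most $\ell$ values. Give $S$ the label $\gamma(S)$ equal to the largest rounded value in its group. Then
\begin{equation}
\label{eq:label}
F(S)\leqslant\gamma(S),\qquad N(54\ell^6\gamma(S),m)\leqslant2N(162\ell^7F(S),m).
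\end{equation}
Let $\gamma_1<\dots<\gamma_r$ be the labels, so that $r\leqslant\ell$ and $\gamma_{c+1}\geqslant3\ell\gamma_c$. Let $\cS_c$ be the family of sets with label at least $\gamma_c$, with $\cS_{r+1}=\varnothing$, and let $B_c=\sum_{S\in\cS_c}\gamma(S)$.

\emph{Stages.} At the start of stage $c$, we have a set $W_c$ of atoms and a family $\cA_c$ such that:
\begin{itemize}
\item[--] $\cS_c\cup\cA_c$ separates $W_c$;
\item[--] all members of $\cA_c$ have value at most $\gamma_c$, and $\Sigma(\cA_c)\leqslant3\ell^3B_c$.
\end{itemize}
Initially, $W_1=\cP$ and $\cA_1=\varnothing$. Apply Lemma~\ref{lemma:cells} with threshold $\gamma_c$ to the two families $(\cS_c\backslash\cS_{c+1})\cup\cA_c$ and $\cL=\cS_{c+1}$. The first has total value at most $4\ell^3B_c$. Since $B_c\geqslant\gamma_c$, we obtain at most $9\ell^4B_c/\gamma_c$ cells. At most $\ell B_{c+1}/\gamma_c$ of them are heavy, and each cell has $\Sigma(\cA_Q)\leqslant3\ell^2\gamma_c$.

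Let $W_{c+1}$ be the part of $W_c$ that lies in heavy cells, and let $\cA_{c+1}$ be the union of the families of these cells. For $c<r$, the two conditions hold at stage $c+1$. At stage $r$ no cell is heavy, so $W_{r+1}=\varnothing$.

Distribute the other cells among the sets $S\in\cS_c$, giving $S$ at most $9\ell^4\gamma(S)/\gamma_c$ of them. This is possible because these numbers are integers with sum $9\ell^4B_c/\gamma_c$. The points of $W_c$ in the cells given to $S$ are separated by the union of the corresponding families $\cA_Q$, whose total value is at most $27\ell^6\gamma(S)$. By Eq.~(\ref{eq:mu}),
$$
\mu(W_c\backslash W_{c+1})\leqslant\sum_{S\in\cS_c}N(54\ell^6\gamma(S),m).
$$
Summing over the at most $\ell$ stages and using Eq.~(\ref{eq:label}) concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{theo:order}}

We use repeated matchings with few crossings, as do Chazelle and Welzl~\cite{chazelle}, and a minimax argument of the kind used for tree decompositions of graphs~\cite{racke}.

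\medskip

\begin{proof}
Write $\bar N(S,m)=N(162\ell^7F(S),m)$.

\emph{Tournaments.} Start with $p$ blocks of size one, each point being the representative of its block. In round $m=1,2,4,\dots$, there are $\lfloor p/m\rfloor$ blocks of size $m$. Match their representatives in pairs. If their number is odd, set the remaining block aside for good. Merge the two blocks of each pair, and keep one of their two representatives. We call a complete sequence of such choices a \emph{tournament}.

List the blocks that were set aside by decreasing size, with the two halves of every merged block consecutive. In this ordering, the blocks are exactly the dyadic intervals.

Let $X_m(S)$ be the number of pairs of round $m$ that $S$ separates. For a point $x$, write $1_S(x)$ as a telescoping sum along its successive representatives. The term of round $m$ is non-zero only if the representative of $x$ is eliminated from a pair separated by $S$, and it is then equal to the same sign on the whole block of $x$. The last term is constant on each block that was set aside. We obtain a representation of $1_S$ with $n_m(S)\leqslant X_m(S)+1$.

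Since $\bar N\geqslant1$, it suffices to find a random tournament with $\E X_m(S)\leqslant\ell^4\bar N(S,m)$ for all $m$ and all non-trivial $S$. By the minimax theorem for finite games, it suffices to find, for each probability distribution $\nu$ on such pairs $(S,m)$, a random tournament with
\begin{equation}
\label{eq:game}
\E\sum_{S,m}\nu(S,m)\frac{X_m(S)}{\bar N(S,m)}\leqslant\ell^4.
\end{equation}

\emph{A tournament for $\nu$.} In round $m$, set $\omega_S=\nu(S,m)/\bar N(S,m)$. Define the distance between two points as the sum of $\omega_S$ over the sets that separate them; it is at most one. Match the representatives greedily, always taking a closest remaining pair. Choose the survivor of each pair by a fresh fair coin. The contribution of round $m$ to Eq.~(\ref{eq:game}) is the expected total length of its matching. There are at most $\ell$ rounds, so it suffices to bound this length by $\ell^3$.

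For $\delta\in(0,1]$, let $M(\delta)$ be the largest number of representatives in round $m$ whose pairwise distances all exceed $\delta$. Independently of the tournament, form a family $\cS$ by including each $S$ independently with probability $1-e^{-\ell\omega_S/\delta}$. A pair at distance greater than $\delta$ is left unseparated with probability at most $e^{-\ell}$. Thus, with probability at least $1/2$, all such pairs are separated, and then at least $M(\delta)$ atoms of $\cS$ contain a representative.

On the other hand, a given point is a representative in round $m$ with probability at most $1/m$. An atom $A$ therefore contains one with probability at most $\min\{1,|A|/m\}$. By Proposition~\ref{prop:growth}, with an extra $1$ for the case $\cS=\varnothing$,
$$
\tfrac12\E M(\delta)\leqslant1+2\ell\sum_S\frac{\ell\omega_S}\delta\bar N(S,m)\leqslant1+\frac{2\ell^2}\delta.
$$
Hence $\E M(\delta)\leqslant5\ell^2/\delta$. When the greedy matching first takes a pair longer than $\delta$, all remaining representatives are more than $\delta$ apart. It thus takes at most $M(\delta)/2$ such pairs, and its expected length is at most
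$$
\frac12\int_0^1\min\Big\{p,\frac{5\ell^2}\delta\Big\}d\delta\leqslant\frac12\big(1+5\ell^2\log p\big)\leqslant\ell^3.
$$
\end{proof}

\section{Proof of Proposition~\ref{prop:haar}}

\begin{proof}
\emph{Binary expansion.} Let $J=\lceil\log_2p\rceil$ and $a_i=2^{-i}$ for $0\leqslant i\leqslant J$. For $\xi\in[0,1)$, let $\cS_i$ be the family of non-trivial level sets $\{w+\xi\geqslant ka_i\}$, $k\in\mathbb{Z}$. If $\xi$ is uniform, then $a_i\E\,\Sigma(\cS_i)\leqslant f(w)$. We can therefore fix $\xi$ such that $\Sigma(\cS_i)\leqslant\ell\tau/a_i$ for all $i$.

Let $w^i=a_i\lfloor(w+\xi)/a_i\rfloor-\xi$, componentwise. For $i\geqslant1$, we have $w^i-w^{i-1}=a_i1_{S_i}$, where $S_i$ is a union of atoms of $\cS_i$. Let $S_0$ be a uniformly random union of atoms of $\cS_0$, independent of the ordering. Proposition~\ref{prop:boolean} gives $F(S_i)\leqslant2\ell\tau/a_i$ for all $i\geqslant0$.

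\emph{Counting intervals.} Let $\kappa=324\ell^8$, and let $\cP$ attain the maximum in $N(\kappa\tau/a_i,m)$, so that $a_i\leqslant\kappa\tau/F(\cP)$. Since $q\leqslant2$,
$$
\min\{1,|A|/m\}\,\min\{1,a_i\sqrt m\}^q\leqslant\min\{1,a_i\sqrt{|A|}\}^q.
$$
Summing over $A\in\cP$ and using Theorem~\ref{theo:order}, we get
\begin{equation}
\label{eq:count}
\E\,n_m(S_i)\,\min\{1,a_i\sqrt m\}^q\leqslant2\ell^4\kappa^2d_q(\tau).
\end{equation}

\emph{Summation.} Write
$$
w=w^0+\sum_{i=1}^J\sum_mu^{i,m}+(w-w^J),
$$
where $u^{i,m}$ collects the terms $\pm a_i1_I$ with $|I|=m$ in the representation of $a_i1_{S_i}$. We bound the three kinds of terms separately.

Each $1_I$ has at most $\ell$ non-zero Haar coefficients, and the $n=n_m(S_i)$ intervals in $u^{i,m}$ are disjoint. Hence $\theta(u^{i,m})$ has at most $\ell n$ non-zero entries, $\ell_1$-norm at most $\ell na_i\sqrt m$, and squared $\ell_2$-norm $na_i^2m$. It follows that $\rho_q(u^{i,m})\leqslant\ell n\min\{1,a_i\sqrt m\}^q$. By Eq.~(\ref{eq:count}), its expectation is at most $2\ell^5\kappa^2d_q(\tau)$.

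Apart from the at most $\ell$ coefficients of the vectors $1_I/\sqrt{|I|}$, a coefficient of $w^0$ vanishes unless its interval meets two atoms of $\cS_0$. On such an interval, $1_{S_0}$ is non-constant with probability at least $1/2$. In that case, the interval strictly contains an interval of the representation of $1_{S_0}$. Each of those lies in at most $\ell$ dyadic intervals. By Eq.~(\ref{eq:count}) with $a_0=1$,
$$
\E\,\rho_q(w^0)\leqslant\ell+2\ell\sum_m\E\,n_m(S_0)\leqslant5\ell^6\kappa^2d_q(\tau).
$$

Finally, $\|w-w^J\|_2\leqslant p^{-1/2}$, so $\rho_q(w-w^J)\leqslant1$.

There are at most $\ell^2$ terms, and $\rho_q^{1/q}$ is subadditive. Thus $\rho_q(w)$ is at most $\ell^2$ times the sum of their $\rho_q$-values, and $\E\,\rho_q(w)\leqslant C\ell^9\kappa^2d_q(\tau)$, as claimed.
\end{proof}

\section{Proof of Theorem~\ref{theo:minimax} and Corollary~\ref{cor:regression}}

We begin with Theorem~\ref{theo:minimax}.

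\medskip

\begin{proof}
The oracle inequality of Donoho and Johnstone~\cite{dj94} states that soft-thresholding at level $\sigma\sqrt{2\log p}$ in an orthonormal basis has risk at most
$$
(2\log p+1)\Big(\sigma^2+\sum_j\min\{\sigma^2,\theta_j(w^\ast)^2\}\Big).
$$
The sum equals $\sigma^2\rho_2(w^\ast/\sigma)$. Averaging over the ordering and applying Proposition~\ref{prop:haar} gives the upper bound.

The lower bound is Assouad's argument. Fix $\cP$ and let $a_A=\min\{t/F(\cP),\sigma/\sqrt{|A|}\}$. Let $w^\ast=\sum_{A\in\cP}\eta_Aa_A1_A$, where the $\eta_A\in\{0,1\}$ are independent fair bits. All level sets of $w^\ast$ are unions of parts, so $f(w^\ast)\leqslant F(\cP)\max_Aa_A\leqslant t$.

Flipping one bit changes the law of $z$ by a Kullback--Leibler divergence $a_A^2|A|/(2\sigma^2)\leqslant1/2$, hence by a total variation distance at most $1/2$. Any guess of $\eta_A$ is therefore wrong with probability at least $1/4$. Guess it by choosing the closer of $0$ and $a_A1_A$ to the restriction of $\hat w$ to $A$. A wrong guess implies a squared error at least $a_A^2|A|/4$ on $A$. The average risk is thus at least $\frac1{16}\sum_Aa_A^2|A|$, whose maximum over $\cP$ is $\sigma^2d_2(t/\sigma)/16$.
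\end{proof}

We next prove Corollary~\ref{cor:regression}.

\medskip

\begin{proof}
The divergence between the laws of $(X,y)$ under $w$ and $w'$ is $n\|w-w'\|_2^2/(2\sigma^2)$. The previous lower bound thus applies with $\sigma/\sqrt n$ in place of $\sigma$.

For the upper bound, let $\theta=\theta(w^\ast)$, and let $Z$ be the design in the Haar basis. Given the ordering, $Z$ is again standard Gaussian. By Proposition~\ref{prop:haar} and Markov's inequality, with probability at least $0.95$ we have $\rho_2(\sqrt n\,w^\ast/\sigma)\leqslant s$, where $s=C\ell^{25}d$. Condition on such an ordering. By assumption, $s\ell/n$ is smaller than a suitable constant.

Let $T=\{j,\ |\theta_j|>\sigma/\sqrt n\}$, and write $\theta=\theta'+\theta''$ with $\theta'$ supported on $T$ and $\theta''$ on its complement. Then $|T|\leqslant s$, $\|\theta''\|_\infty\leqslant\sigma/\sqrt n$ and $\|\theta''\|_2^2\leqslant s\sigma^2/n\leqslant\sigma^2$.

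Coordinate $j$ of $Z^\top(y-Z\theta')/n$ has mean $\theta''_j$. It is an average of $n$ independent products of two Gaussian variables, with variances $1$ and at most $2\sigma^2$. By Bernstein's inequality, with probability at least $0.99$ all coordinates are at most $\lambda/2$ in absolute value, where $\lambda=C\sigma\sqrt{\ell/n}$.

Let $\hat\theta$ minimize $\frac1{2n}\|y-Zv\|_2^2+\lambda\|v\|_1$ over $v$, and let $\Delta=\hat\theta-\theta'$. Comparing the objective at $\hat\theta$ and $\theta'$ gives
$$
\|Z\Delta\|_2^2/n\leqslant3\lambda\|\Delta_T\|_1-\lambda\|\Delta_{T^c}\|_1.
$$
Hence $\|\Delta\|_1\leqslant4\sqrt s\|\Delta\|_2$ and $\|Z\Delta\|_2^2/n\leqslant3\lambda\sqrt s\|\Delta\|_2$. By~\cite{raskutti}, with probability at least $1-Ce^{-n/C}$, all $v\in\rb^p$ satisfy
$$
\|Zv\|_2/\sqrt n\geqslant\tfrac14\|v\|_2-9\sqrt{(\log p)/n}\,\|v\|_1.
$$
It follows that $\|\Delta\|_2^2\leqslant Cs\lambda^2$, and therefore $\|\hat\theta-\theta\|_2^2\leqslant Cs\ell\sigma^2/n$.
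\end{proof}

\section{Proof of Theorem~\ref{theo:prox}}

\begin{proof}
By scaling, assume $\sigma=1$. Draw the ordering independently of $\varepsilon$, and let $M=\|\theta(\varepsilon)\|_\infty$. For any $u\in\rb^p$, treating separately the coefficients of $u$ of magnitude above and below one gives
$$
\varepsilon^\top u\leqslant M\sqrt{\rho_1(u)}\,\|u\|_2+M\rho_1(u)\leqslant\tfrac14\|u\|_2^2+(M^2+M)\rho_1(u).
$$
Since $\rho_1(u)\leqslant p$, the last term is at most $4\ell\rho_1(u)+2pM^21_{M^2>2\ell}$. Now average over the ordering, with $\varepsilon$ and $u$ fixed. By Proposition~\ref{prop:haar} and the bound $d_1(ct)\leqslant c\,d_1(t)$ for $c\geqslant1$,
\begin{equation}
\label{eq:noise}
\forall u\in\rb^p,\qquad\varepsilon^\top u\leqslant\tfrac14\|u\|_2^2+D\big(1+f(u)/t\big)+\zeta(\varepsilon).
\end{equation}
Here $D=C_0\ell^{26}d_1(t)$, and $\zeta(\varepsilon)=2p\,\E[M^21_{M^2>2\ell}\,|\,\varepsilon]$ does not depend on $u$. For a standard Gaussian variable $g$, we have $\E\,\zeta\leqslant2p^2\E[g^21_{g^2>2\ell}]\leqslant C$, because $\ell\geqslant3\log p$.

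For $u=\hat w_\lambda-w^\ast$, optimality and the triangle inequality give
$$
\tfrac12\|u\|_2^2\leqslant\varepsilon^\top u+\lambda f(w^\ast)-\lambda f(\hat w_\lambda)\leqslant\varepsilon^\top u+2\lambda t-\lambda f(u),
$$
where $\lambda=D/t$. For $u=\tilde w_t-w^\ast$, we have $\frac12\|u\|_2^2\leqslant\varepsilon^\top u$ and $f(u)\leqslant2t$. In both cases, Eq.~(\ref{eq:noise}) yields $\frac14\|u\|_2^2\leqslant3D+\zeta$, which proves the first inequality. The second follows from $d_1\leqslant\sqrt{p\,d_2}\leqslant\sqrt p\,d_2$ and Theorem~\ref{theo:minimax}.
\end{proof}

\section{Proof of Theorem~\ref{theo:gap}}

Let $\cK$ be the set of numbers $k=2^i\sqrt p$ with $i\geqslant0$ an integer and $k\leqslant p/8$. Let $b_k=p^{1/4}\sqrt k$, so that $b_k\leqslant k$. For $R\subset V$, define
\begin{align*}
G_k^R(S)&=\min\big\{2k,\ \min\{|S\cap R|,k+b_k\}+\min\{|S\backslash R|,k+b_k\}\big\},\\
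F_R(S)&=1_{S\neq\varnothing,V}+\sum_{k\in\cK}\frac{G_k^R(S)+G_k^R(V\backslash S)-G_k^R(V)}{b_k}.
\end{align*}
Define $F_0$ in the same way from $G_k^0(S)=\min\{2k,|S|\}$. A truncation of a non-decreasing submodular function is submodular. Hence $F_R$ and $F_0$ are symmetric, submodular, and positive on non-trivial sets. We write $f_R$ for the Lov\'asz extension of $F_R$.

Call $R$ \emph{balanced} if $p/4\leqslant|R|\leqslant3p/4$. In that case, $G_k^R(V)=2k$ and $F_R(R)=1+2|\cK|\leqslant\log_2p$.

\begin{lemma}[Estimation when $R$ is known]
\label{lemma:easy}
If $R$ is balanced, then $\mathcal{R}_{F_R}(p^{-1/4},1)\leqslant10$.
\end{lemma}

\begin{proof}
For $S\subset V$, let $x=|S\cap R|$ and $y=|S\backslash R|$, and let
$$
u=\min\{x,|R|-x\}+\min\{y,p-|R|-y\}\leqslant p/2.
$$
We have $G_k^R(S)\geqslant\min\{x,k\}+\min\{y,k\}$, and both $R$ and $V\backslash R$ have at least $2k$ points. Therefore
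$$
G_k^R(S)+G_k^R(V\backslash S)-2k\geqslant\min\{u,k\}.
$$
If $u\geqslant\sqrt p$, the largest $k\in\cK$ with $k\leqslant u$ satisfies $k\geqslant u/8$. Then $F_R(S)\geqslant k/b_k\geqslant p^{-1/4}\sqrt{u/8}$. If $0<u<\sqrt p$, the same bound follows from $F_R(S)\geqslant1$.

Let $H$ be the span of $1_R$ and $1_{V\backslash R}$. The distance from $1_S$ to $H$ is at most $\sqrt u\leqslant\sqrt8\,p^{1/4}F_R(S)$. Integrating over level sets, the distance from any $w$ to $H$ is at most $\sqrt8\,p^{1/4}f_R(w)$. The projection of $z$ onto $H$ thus has squared bias at most $8$, and its variance is $2$.
\end{proof}

\begin{lemma}[Evaluations do not reveal $R$]
\label{lemma:hidden}
Let $R$ be a uniformly random subset of $V$. For fixed $S$ and $k\in\cK$, the probability that $G_k^R(S)\neq G_k^0(S)$ is at most $2e^{-\sqrt p/4}$.
\end{lemma}

\begin{proof}
With $x,y$ as above, the two values differ only if $x>k+b_k$ and $y<k-b_k$, or if the same holds with $x$ and $y$ exchanged. Consider the first event. The difference $x-y$ is a sum of $|S|$ independent signs, so Hoeffding's inequality applies. If $|S|\leqslant8k$, the event implies $x-y>2b_k$, which has probability at most $e^{-b_k^2/(4k)}=e^{-\sqrt p/4}$. If $|S|>8k$, it implies $x-y>\frac34|S|$, which has probability at most $e^{-9|S|/32}\leqslant e^{-\sqrt p/4}$.
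\end{proof}

It remains to account for the information that $z$ carries about $R$.

\medskip

\begin{proof}
Let $a=p^{-1/4}/(2\log_2p)$ and $w^R=a(1_R-1_{V\backslash R})$. For balanced $R$, we have $f_R(w^R)=2aF_R(R)\leqslant t$.

Consider two joint laws for $R$, $z$ and the random choices of the estimator. Under both, $R$ is uniform. Under $\mathbb{P}_0$, $z=\varepsilon$. Under $\mathbb{P}_1$, $z=w^R+\varepsilon$. Run the estimator on $z$ with the function $F_0$, and call its output $\hat w^0$. Let $\mathcal{E}$ be the event that at least one of the following holds:
\begin{itemize}
\item[(i)] $R$ is not balanced;
\item[(ii)] $R$ is balanced and some evaluated set $S$ has $F_R(S)\neq F_0(S)$;
\item[(iii)] $\|\hat w^0-w^R\|_2^2<a^2p/4$.
\end{itemize}
Under $\mathbb{P}_0$, the entire run is independent of $R$. Hoeffding's inequality bounds the probability of (i) by $2e^{-p/8}$. Lemma~\ref{lemma:hidden}, applied to each evaluated set and its complement, bounds the probability of (ii) by $4|\cK|e^{-\sqrt p/8}$. Given the run, each coordinate of $\hat w^0-w^R$ has magnitude at least $a$ with probability at least $1/2$, independently of the others. So (iii) has probability at most $e^{-p/8}$.

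The likelihood ratio $d\mathbb{P}_1/d\mathbb{P}_0=\exp(z^\top w^R-a^2p/2)$ has second moment $e^{a^2p}$ under $\mathbb{P}_0$. By the Cauchy--Schwarz inequality,
$$
\mathbb{P}_1(\mathcal{E})^2\leqslant\exp\Big(\frac{\sqrt p}{4(\log_2p)^2}\Big)\Big(3e^{-p/8}+4|\cK|e^{-\sqrt p/8}\Big)\leqslant\frac14
$$
for $p$ large enough. Hence there is a set $R$, necessarily balanced, for which $\mathbb{P}_1(\mathcal{E}\,|\,R)\leqslant1/2$.

Outside $\mathcal{E}$, the run with $F_R$ coincides with the run with $F_0$, and its squared error is at least $a^2p/4$. For $F=F_R$ and $w^\ast=w^R$, the risk is therefore at least $a^2p/8=\sqrt p/(32(\log_2p)^2)$. Lemma~\ref{lemma:easy} completes the proof.
\end{proof}

\end{document}
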